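# Diminishing Returns of Composite Neural Networks: A Sharp Logarithmic Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** A composite neural network can be grown from pre-trained components by fitting one combining node at a time and then freezing it. Yang and Chen asked whether the benefit of further components dies out exponentially or by a power law. We show that, in the worst case, the law is logarithmic. For $K$ independently trained components of moderate accuracy, every tree of frozen least-squares nodes removes their variance at rate $O(1/\log K)$, whatever its shape and fan-in. Conversely, for every binary tree of height $h$ there are independent unbiased components on which its loss is $\Omega(1/h)$. A balanced tree may therefore need $e^{\Theta(1/\epsilon)}$ components to reach loss $\epsilon$, while an untrained average of the same components needs $O(1/\epsilon)$. For identically distributed components the loss can still be $\Omega(h^{-6})$. Both lower bounds hold with unlimited data, even if every node is the Bayes-optimal function of its inputs.

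## 1 Introduction

Many prediction systems are assembled from models that were trained separately. A convenient procedure connects a few finished models, trains the connecting weights on the labels, and treats the result as a new finished model. Each step is a small regression, and no step is worse than its inputs.

Yang and Chen [1] call this last fact the No-Worse property. They study when the improvement is strict, with the aim of a guarantee that does not depend on how the components are arranged. Their conclusion leaves two problems open: how the network should be constructed, and how fast the improvement diminishes as components are added. The No-Worse property settles neither, since a decreasing loss may level off far above the best attainable value.

Rates for frozen least-squares networks have since been obtained when raw inputs keep arriving along a long path [2], [3], or when the network is specially designed and reuses its inputs [4]. Neither condition holds in a general tree. In a balanced tree the components enter only at the first level, and information discarded there cannot return.

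In this work, we answer both problems, in the worst case and up to constant factors, for independently trained components. Theorem 1 shows that every tree converges at a logarithmic rate, with no dependence on dimension. Theorem 2 shows that this rate is optimal, and that a binary tree of height $h$ can be worth only $O(h)$ components, however many it contains. Thus weights that are optimal at every node can be exponentially less efficient than weights that were never trained.

## 2 Preliminaries

Let $(\mathbf x,y)$ be a random input and label. Their distribution may be a population or the empirical distribution of a training set. We use the inner product and norm of $L^2$, and normalize so that $\langle y,1\rangle=0$ and $\|y\|=1$. The loss of a predictor is $\mathcal E(f)=\|f-y\|^2$.

The **pre-trained components** $f_1,\dots,f_K$, with $K\ge2$, are random elements of $L^2$. The symbols $\Pr$ and $\mathbb E$ refer to the randomness of pre-training.

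A **composite network** is a rooted tree $T$, fixed in advance, with one component at each leaf. Every internal node has at least two children. It outputs the orthogonal projection of $y$ on the span of the constant $1$ and its children's outputs. This is the linear node of [1], which the scaled activations of that paper approximate. We write $g_T$ for the output of the root, $h(T)$ for the height in edges, and $n_u$ for the number of leaves under a node $u$.

A **$W$-reweighting** of a probability law is a probability law whose density with respect to it is at most $W$. We write $[q]=\{1,\dots,q\}$ and $J-i=J\setminus\{i\}$.

For a predictor with $\langle f,y\rangle>0$, define its **error vector**
$$v(f)=\frac{f-\langle f,1\rangle}{\langle f,y\rangle}-y ,$$
which is orthogonal to $1$ and $y$. Put $\psi(s)=s/(1+s)$. The following change of coordinates is also used in [4].

**Lemma 1.** *Suppose the inputs of a node have error vectors $v_1,\dots,v_q$, where $q\ge1$. Then its output has error vector $w$ and loss $\psi(\|w\|^2)$, where $w$ is the point of least norm in the affine hull of the $v_i$.*

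*Proof (of Lemma 1).* The node chooses from the span of $1$ and the vectors $y+v_i$, and the constant does not help. Consider a combination of the $y+v_i$ whose coefficients sum to $s$. If $s=0$, its loss is at least $1$. Otherwise it equals $s(y+w)$ for some $w$ in the affine hull, and its loss is $(1-s)^2+s^2\|w\|^2$. The minimum over $s$ is $\psi(\|w\|^2)<1$, attained at a positive $s$. ∎

We write $v_u$ for the error vector at node $u$. Its norm never increases from child to parent. Let $p*v$ be the point of least norm in the affine hull of $p$ and $v$. For $p,v$ in the unit ball,
$$\|p*v\|^2\le\|p\|^2-\tfrac14\langle p,p-v\rangle^2. \tag{1}$$

## 3 Theoretical Analysis

We use three assumptions.

- **A1.** Independence: $f_1,\dots,f_K$ are independent. Their laws may differ.
- **A2.** Moderate accuracy: $\mathcal E(f_j)\le\rho^2$ almost surely, where $0<\rho\le1/2$.
- **A3.** Benchmark: the law of each $f_j$ has a $W$-reweighting whose mean $\bar f_j$ satisfies $\mathcal E(\bar f_j)\le\beta$.

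A3 only names the benchmark. It always holds with $W=1$ and $\beta=\max_j\mathcal E(\mathbb Ef_j)$, the squared bias plus the label noise. The components are **unbiased** if $\mathbb Ef_j=y$ for all $j$, and then $\beta=0$.

We first restate the assumptions for error vectors. By A2 and Lemma 1, $\langle f_j,y\rangle\in[1/2,3/2]$ and $\|v(f_j)\|^2\le4\rho^2/3$. Multiply the density in A3 by $\langle f_j,y\rangle/\langle\bar f_j,y\rangle\le3$. Under the resulting law, $v(f_j)$ has mean $v(\bar f_j)$, and $\psi(\|v(\bar f_j)\|^2)\le\beta$.

In Sections 3.1 and 3.2 we divide all error vectors by $2\rho/\sqrt3$, and let $b\le1$ be the largest norm of a rescaled $v(\bar f_j)$. The leaf vectors are then independent and lie in the unit ball. Each has a $3W$-reweighting whose mean has norm at most $b$. Since $\psi$ is increasing and $1$-Lipschitz,
$$\mathcal E(g_T)\le\beta+\tfrac43\rho^2\,\big(\|v_{\rm root}\|^2-b^2\big)_+ . \tag{2}$$

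### 3.1 Single-Layer Composite Network

The fitted weights of a node depend on the errors of its inputs, so unbiased inputs can produce a biased output. We remove this effect by reweighting the inputs by the squared volume they span, and we bound the density needed to do so.

Let $v_1,\dots,v_q$ be independent random vectors in the unit ball, with means $m_i$ of norm at most $b$. Put
$$\xi_i=v_i-m_i,\qquad t_i=b^2-\|m_i\|^2,\qquad A(J)=\mathbb E\Big\|\bigwedge_{i\in J}\xi_i\Big\|^2 .$$
Thus $A(J)$ is an expected Gram determinant, and $A(\emptyset)=1$.

For nonempty $J\subseteq[q]$, let $w_J$ be the point of least norm in the affine hull of $(v_i)_{i\in J}$. For any $j\in J$, put $D_J=\|\bigwedge_{i\in J-j}(v_i-v_j)\|^2$. This quantity does not depend on $j$, equals $1$ when $|J|=1$, and is at most $4^{|J|-1}$.

**Lemma 2.** *With $Z_J=\mathbb ED_J$,*
$$Z_J\ge\sum_{i\in J}A(J-i),\qquad \|\mathbb E[D_Jw_J]\|\le bZ_J,$$
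$$\mathbb E\big[D_J(\|w_J\|^2-b^2)\big]\le A(J)-\sum_{i\in J}t_iA(J-i).$$

*Proof (of Lemma 2).* Adjoin a unit vector $e$ orthogonal to the whole space. Write
$$\omega=\bigwedge_{i\in J}(e+v_i)=e\wedge\alpha+\gamma,$$
where $\alpha$ and $\gamma$ do not involve $e$. Up to sign, $\alpha$ is the wedge of the differences $v_i-v_j$, and $\gamma=w_J\wedge\alpha$. Since $w_J$ is orthogonal to these differences,
$$D_J=\|\alpha\|^2,\qquad D_J\langle w_J,z\rangle=\langle\gamma,z\wedge\alpha\rangle,\qquad D_J\|w_J\|^2=\|\gamma\|^2 \tag{3}$$
for every fixed $z$. Each right side is a quadratic form in $\omega$.

Expand $\omega=\sum_{S\subseteq J}\omega_S$, where $\omega_S$ has the factor $e+m_i$ for $i\in S$ and the factor $\xi_i$ otherwise. Every cross term in a quadratic form is linear in some $\xi_i$, so it has mean zero. It remains to sum the expected values of the forms at the individual $\omega_S$.

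For $S\ne\emptyset$, the argument for (3) gives values $D$, $D\langle w,z\rangle$ and $D\|w\|^2$, with $D\ge0$. Here $w$ is the point of least norm in the flat generated by the points $m_i$, $i\in S$, and the directions $\xi_i$, $i\in J\setminus S$. In particular, $\|w\|\le\min_{i\in S}\|m_i\|\le b$. For $S=\{i\}$ we have $\mathbb ED=A(J-i)$ and $\|w\|^2-b^2\le-t_i$.

For $S=\emptyset$ the expected values are $0$, $0$ and $A(J)$. Summing over $S$ proves the three claims. ∎

A polynomial is *stable* if it has no zero at which all variables have positive imaginary part. We use three known facts [11]–[13].

1. For positive semidefinite matrices $C_i$, the polynomial $\det(I+\sum_iz_iC_i)$ is stable.
2. A partial derivative of a stable polynomial is stable or zero. So is its multi-affine part, the sum of its square-free terms.
3. A real multi-affine stable polynomial $p$ satisfies $\partial_ip\,\partial_jp\ge p\,\partial_i\partial_jp$ at every real point.

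**Lemma 3.** *If $A(J)>0$ and $i\in J'\subseteq J$, then $A(J')$ and $A(J'-i)$ are positive, and*
$$\frac{A(J'-i)}{A(J')}\le\frac{A(J-i)}{A(J)}.$$

*Proof (of Lemma 3).* Positivity follows from $A(S)\le A(S-i)\,\mathbb E\|\xi_i\|^2$ for $i\in S$.

In finite dimension, take $C_i=\mathbb E\,\xi_i\xi_i^{\top}$. The coefficient of $\prod_{i\in S}z_i$ in $\det(I+\sum z_iC_i)$ is multilinear in $(C_i)_{i\in S}$. For rank-one matrices it is a Gram determinant, so it equals $A(S)$. Hence $\sum_SA(S)\prod_{i\in S}z_i$ is stable. Applying the third fact to its derivatives at the origin gives
$$A(S\cup\{i\})\,A(S\cup\{j\})\ge A(S)\,A(S\cup\{i,j\})$$
for distinct $i,j\notin S$. This inequality passes to infinite dimension by finite-dimensional projections and dominated convergence. Apply it while adding the elements of $J\setminus J'$ one at a time. ∎

The next lemma says that a node either reaches precision $k$ or adds up the precisions of its inputs. In the second case, the most precise input contributes no factor to the density.

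**Lemma 4.** *Suppose $\mathbb E\|v_i\|^2\le b^2+1/P_i$ with $1\le P_i<k$ for all $i$. Then one of the following holds.*

*(a) There are a nonempty $J$ with $\sum_{i\in J}P_i<2k$ and an $e^{2k}$-reweighting of $(v_i)_{i\in J}$ under which $\mathbb E\|w_J\|^2\le b^2+1/k$.*

*(b) There are numbers $p_i\ge P_i$ with $P=\sum_ip_i<k$, and a reweighting under which*
$$\|\mathbb Ew_{[q]}\|\le b,\qquad \mathbb E\|w_{[q]}\|^2\le b^2+1/P .$$
*Its density is at most $\prod_{i\ne i_0}4p_i$, where $p_{i_0}=\max_ip_i$.*

*Proof (of Lemma 4).* Call $J$ *small* if $A(J)>\sum_{i\in J}(t_i+1/k)A(J-i)$. The empty set is small. For a small $J$ and $i\in J$, define
$$\pi_i=\frac{A(J-i)}{A(J)},\qquad p_i=\frac{\pi_i}{1-\sum_{j\in J}t_j\pi_j}.$$
Smallness gives $p_i\ge\pi_i>0$ and $\sum_{i\in J}p_i<k$. Moreover,
$$\frac1{p_i}\le\frac1{\pi_i}-t_i\le\mathbb E\|\xi_i\|^2-t_i=\mathbb E\|v_i\|^2-b^2\le\frac1{P_i}.$$
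Lemma 3 and a telescoping product give
$$A(J')\ge\prod_{i\in J'}p_i^{-1}\qquad\text{for all }J'\subseteq J. \tag{4}$$

**(Case 1)** The set $[q]$ is small. Use the density $D_{[q]}/Z_{[q]}$. By Lemma 2 and (4), it is at most $4^{q-1}/A([q]-i_0)\le\prod_{i\ne i_0}4p_i$. Lemma 2 also bounds the norm of the reweighted mean by $b$, and the reweighted second moment by
$$b^2+\frac{1-\sum t_i\pi_i}{\sum\pi_i}=b^2+\frac1P.$$
This is (b).

**(Case 2)** The set $[q]$ is not small. Choose $j$ such that $[j-1]$ is small and $J=[j]$ is not, and take the numbers $p_i$ belonging to $[j-1]$. Then $Z_J\ge A([j-1])>0$, and
$$D_J/Z_J\le\prod_{i<j}4p_i\le e^{2k},$$
because $4p\le e^{2p}$. As $J$ is not small, Lemma 2 gives $\mathbb E[D_J(\|w_J\|^2-b^2)]\le Z_J/k$. Finally, $\sum_{i\le j}P_i\le\sum_{i<j}p_i+P_j<2k$. This is (a). ∎

### 3.2 Complicated Composite Network

We now turn to whole trees and consider two questions.

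- **Q1.** (Adding components) Does every way of composing reach the benchmark, and how fast?
- **Q2.** (Adding depth) How much depth is needed to converge faster?

Theorem 1 answers Q1.

**Theorem 1.** *Under A1–A3, every tree $T$ with $K$ leaves satisfies*
$$\mathcal E(g_T)\le\beta+\frac{400\,(1+\ln W)\,\rho^2}{\ln K}$$
*with probability at least $1-\exp(-K^{1/5})$.*

The proof shows that a subtree with at least $k$ leaves comes within $O(1/k)$ of the benchmark with probability $e^{-O(k)}$. A large tree offers enough trials for such an event, and the No-Worse property carries a single success to the root. Fix a real number $k\ge2$ and put
$$\Lambda=1+\ln W,\qquad\delta=e^{-10\Lambda k},\qquad F(P)=\frac{(24W)^P}{8P}.$$
The function $F$ is increasing on $[1,\infty)$.

**Lemma 5.** *Every node $u$ has at least one of the following properties.*

*(A) $\Pr\{\|v_u\|^2\le b^2+2/k\}\ge\delta$.*

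*(B) For some $P$ with $n_u\le P<k$, the law of $v_u$ has an $F(P)$-reweighting under which $\|\mathbb Ev_u\|\le b$ and $\mathbb E\|v_u\|^2\le b^2+1/P$.*

*Proof (of Lemma 5).* **Base case.** A leaf satisfies (B) with $P=1$, since $F(1)=3W$.

**Inductive step.** If a child satisfies (A), so does $u$. Otherwise all $q$ children satisfy (B), with parameters $P_i$. The children are independent, and we apply Lemma 4 to the product of their reweighted laws.

In case (b), $P\ge\sum P_i\ge n_u$, and the total density is at most
$$\prod_iF(p_i)\prod_{i\ne i_0}4p_i=\frac{(24W)^P}{8\cdot2^{q-1}p_{i_0}}\le F(P),$$
because $P\le qp_{i_0}\le2^{q-1}p_{i_0}$. So (B) holds.

In case (a), reweight only the children in $J$. The total density is at most $(24W)^{2k}e^{2k}\le e^{9\Lambda k}$. By Markov's inequality, the event $\|w_J\|^2\le b^2+2/k$ has reweighted probability at least $1/(kb^2+2)\ge e^{-k}$. Its true probability is therefore at least $\delta$. Since $\|v_u\|\le\|w_J\|$, (A) holds. ∎

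**Lemma 6.** *Let $p$ be a fixed vector with $b^2+3/k<\|p\|^2\le1$. For every node $u$,*
$$\Pr\{\|p*v_u\|^2\le\|p\|^2-1/(4k^2)\}\ge\delta .$$

*Proof (of Lemma 6).* Under (A) this follows from $\|p*v_u\|\le\|v_u\|$. Under (B), the variable $\tau=\langle p,p-v_u\rangle$ is at most $2$. Its reweighted mean is at least
$$\|p\|(\|p\|-b)\ge\tfrac12(\|p\|^2-b^2), \tag{5}$$
which exceeds $3/(2k)$. Hence $\tau\ge1/k$ has reweighted probability at least $1/(4k)$, and true probability at least $1/(4kF(k))\ge\delta$. Now apply (1). ∎

*Proof (of Theorem 1).* Take $k=\ln K/(100\Lambda)$, so that the claimed bound is $\beta+4\rho^2/k$. If $k\le4$, it follows from A2 and the No-Worse property. So assume $k>4$, which gives $K>e^{400}$. We have $\delta=K^{-1/10}$, and by (2) it suffices to show $\|v_{\rm root}\|^2\le b^2+3/k$.

Let $n=\lceil K^{0.32}\rceil$, so that $n^3k\le K$. We claim that $T$ has one of the following:

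1. $n$ disjoint subtrees, each with at least $k$ leaves;
2. height at least $n$;
3. a node with more than $n$ children.

Suppose not, and call $u$ *big* if $n_u\ge k$. There are fewer than $n$ minimal big nodes. Every big node lies on a path from the root to one of them, so there are fewer than $n^2$ big nodes. Every leaf belongs to the subtree of a non-big child of a big node. Thus $K<n^3k$, a contradiction.

In the first case, the $n$ subtrees are independent and satisfy (A). The failure probability is at most $e^{-n\delta}$.

In the other cases there are nodes $u_1,\dots,u_n$ and random vectors $p_0,\dots,p_n$ in the unit ball such that $v_{u_i}$ is independent of $(p_0,\dots,p_{i-1})$, and
$$\|p_i\|\le\|p_{i-1}*v_{u_i}\|,\qquad\|v_{\rm root}\|\le\|p_n\|.$$
For a long path, the $p_i$ are the error vectors along it, read upward, and $u_i$ is an off-path child of its $i$th internal node. For a node with children $u_0,u_1,\dots$, take $p_i$ to be the point of least norm in the affine hull of $v_{u_0},\dots,v_{u_i}$.

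Call step $i$ a success if $\|p_{i-1}\|^2\le b^2+3/k$, or if the squared norm falls by at least $1/(4k^2)$. By Lemma 6, each step succeeds with conditional probability at least $\delta$. The number $N$ of successes therefore satisfies $\mathbb Ee^{-N}\le e^{-n\delta/2}$. If $\|p_n\|^2>b^2+3/k$, then $N\le4k^2$. The failure probability is thus at most $\exp(4k^2-n\delta/2)$.

Since $n\delta\ge K^{0.22}$ and $K>e^{400}$, both failure bounds are at most $\exp(-K^{1/5})$. ∎

Because $W$ is arbitrary, the trees also remove any bias that a convex combination can remove.

**Corollary 1.** *Let the components be i.i.d. with a law $\mu$ satisfying A2. For every sequence of trees $T_K$ with $K$ leaves, almost surely*
$$\limsup_{K\to\infty}\mathcal E(g_{T_K})\le\inf\{\mathcal E(f):f\in\operatorname{conv}(\operatorname{supp}\mu)\}.$$

*Proof (of Corollary 1).* Fix a finite convex combination of support points. Mix, with the same coefficients, the laws obtained by conditioning $\mu$ on small balls around these points. This is a $W$-reweighting for some finite $W$, and its mean is as close to the combination as we wish. Apply Theorem 1 and the Borel–Cantelli lemma along a minimizing sequence of combinations. ∎

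For Q2, let $\ell(T)$ be the maximum, over root-to-leaf paths, of the number of path nodes that have a leaf child off the path. A chain, which adds one component at a time, has $\ell(T)=K-1$. The next bound follows the argument of Maurey, Jones and Barron [9].

**Proposition 1.** *Under A1–A3, $\ \mathbb E\,\mathcal E(g_T)\le\beta+64W\rho^2/\ell(T)$.*

*Proof (of Proposition 1).* Follow a maximizing path upward. Let $p$ be the current error vector and $X=(\|p\|^2-b^2)_+$. Suppose $X>0$ and the next node has an off-path leaf with vector $v$. Put $\tau=\langle p,p-v\rangle\le2$. By (1), $X$ falls by at least
$$\min\{\tau^2/4,X\}\ge X\tau/4-X^2/16 .$$
By (5), the left side has reweighted mean at least $X^2/16$. It is nonnegative, so its true mean is at least $X^2/(48W)$.

By Jensen's inequality, $x=\mathbb EX$ falls by at least $x^2/(48W)$ at each such node, and it never increases. Hence $x\le48W/\ell(T)$ at the root, and (2) completes the proof. ∎

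### 3.3 Composite Network of Limited Depth

The next theorem completes the answer to Q2 and shows that Theorem 1 is sharp.

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. For every binary tree $T$ of height $h$ and every $\rho\in(0,1/2]$, there are a data distribution and unbiased components satisfying A1 and A2 such that*
$$\Pr\{\mathcal E(g_T)\ge c\rho^2/h\}\ge1-e^{-h}.$$
*Each component takes only three values.*

It suffices to construct error vectors. Given independent mean-zero vectors $v_j\in\mathbb R^d$ of norm at most $R$, let $\mathbf x=(y,Z)$ be standard Gaussian in $\mathbb R^{1+d}$, and set
$$f_j=y+(\rho/R)\,v_j^{\top}Z . \tag{6}$$
These components are unbiased and satisfy A1 and A2. By Lemma 1, $\mathcal E(g_T)\ge\frac45\rho^2\|v_{\rm root}\|^2/R^2$, where $v_{\rm root}$ is computed from the $v_j$ by the operation $*$.

In our construction, a component usually has a small systematic error. Occasionally it has a compensating error of the opposite sign, accompanied by large noise. Least squares nearly ignores the noisy draws, so the systematic error survives. Each subtree also receives an error direction of its own. This stops later nodes from amplifying the faint traces that the noisy draws leave. Notation from here on is local.

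**Construction.** Let $\epsilon>0$ be a small absolute constant, and put
$$\delta=e^{-101}\epsilon^4,\qquad M=10^4h,\qquad\nu=10M/\delta,\qquad M_u=M+\operatorname{depth}(u).$$
Take orthonormal vectors $e_u$, one for each node, and $\zeta_j$, one for each leaf. Each non-root node has a *shift* $c_u$ with $|c_u|\le10^{-3}$. The shifts are zero at the leaves and are chosen later at the other nodes. Define
$$\lambda_u=1-c_u/M_u,\qquad d_u^2=1-2c_u+c_u^2/M_u,$$
$$m_{\rm root}=\sqrt M\,e_{\rm root},\qquad m_u=(m_p+d_ue_u)/\lambda_u ,$$
where $p$ is the parent of $u$. Then $\|m_u\|^2=M_u$.

Independently, leaf $j$ is *good* with probability $1-\delta$, and then $v_j=m_j$. Otherwise it is *bad*, and
$$v_j=-\tfrac{1-\delta}{\delta}\,m_j\pm\nu\zeta_j$$
with a fair sign. Thus $\mathbb Ev_j=0$ and $\|v_j\|^2\le2\nu^2$. A node is *live* if its subtree contains a good leaf, and *dead* otherwise.

**The recursion.** For a node $u$ with parent $p$, write
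$$v_u=(1-Y_u/M_p)\,m_p+w_u,\qquad S_u=\|w_u\|^2,$$
where $w_u$ lies in the span of the basis vectors indexed by the subtree of $u$. We call $(Y_u,S_u)$ the state of $u$. A good leaf has state $(0,1)$.

Let the children of $p$ have states $(Y,S)$ and $(Y',S')$, and let $a$ be the fitted weight of the first. Put
$$Y^\circ=aY+(1-a)Y',\qquad S^\circ=a^2S+(1-a)^2S',\qquad t=1-Y^\circ/M_p .$$
The two private parts are orthogonal to each other and to $m_p$, so $\|v_p\|^2=M_pt^2+S^\circ$. Define
$$\bar Y=\frac{S'Y+SY'}{S+S'},\qquad\bar S=\frac{SS'}{S+S'},\qquad G=\frac{(Y-Y')^2}{S+S'}.$$
Minimizing over $a$ gives
$$a=\frac{S'+t(Y-Y')}{S+S'},\qquad S^\circ=\bar S+t^2G,\qquad t=\frac{M_p-\bar Y}{M_p+G}. \tag{7}$$
By Cauchy–Schwarz and direct expansion,
$$\frac{(Y^\circ)^2}{S^\circ}\le\frac{Y^2}S+\frac{Y'^2}{S'}=\frac{\bar Y^2}{\bar S}+G. \tag{8}$$
If $p$ is not the root, its own state is
$$Y_p=\frac{M_p-1}{M_p-c_p}\,(Y^\circ-c_p),\qquad S_p=S^\circ+(td_p/\lambda_p)^2 . \tag{9}$$
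Every $S_u$ is therefore positive. Moreover, the state of a node depends only on the leaves and shifts in its subtree, so the shifts can be chosen from the bottom up.

**The deviation of a node.** For non-root $u$, define
$$N_u=\begin{cases}n_u,&u\text{ dead},\\ Y_u^2/S_u,&u\text{ live and }S_u\le2.2,\\ \max\{Y_u^2/S_u,\ (S_u-2.15)/5\},&u\text{ live and }S_u>2.2.\end{cases}$$
A live node has $S_u\le2.2+5N_u$. If $N_u\le0.01$, then $u$ is live and $S_u\le2.2$.

A dead node with $k$ leaves satisfies
$$S_u\ge\nu^2/k,\qquad Y_u^2/S_u\le0.16\,k . \tag{10}$$
To see this, write $v_u=\sum a_jv_j$ with $\sum a_j=1$. Then $S_u\ge\nu^2\sum a_j^2\ge\nu^2/k$. A product of at most $h$ factors $\lambda_w$ lies in $[1/2,2]$, so the coefficient of $m_p$ in each $v_j$ is within $2/\delta$ of $1$. Hence $|Y_u|\le(4M/\delta)\sum|a_j|\le0.4\,\nu\,(k\sum a_j^2)^{1/2}$, which proves (10). In particular, $Y_u^2/S_u\le N_u$ at every non-root node.

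Let $\mathcal C_p$ be the event that $N_u\le h$ for all proper descendants $u$ of $p$. Let $\mathcal L_p$ be the event that $\mathcal C_p$ holds and $p$ is live. Put
$$\varphi(z)=z\Big(1-\frac{0.9}{2+8z}\Big),$$
and note that $\varphi(z)\ge\max\{0.55z,\ z-0.12\}$ for $z\ge0$.

**Lemma 7.** *Let $p$ be internal, let its children have deviations $N$ and $N'$, and put $z=N+N'$. On $\mathcal L_p$:*

*(i) $|t-1|\le6\cdot10^{-4}$ and $(Y^\circ)^2\le z(1.1+8z)$;*

*(ii) if $p$ is not the root, then $S_p\ge0.99$ and $N_p\le\varphi(z)+12c_p^2$;*

*(iii) if $z\le10^{-5}$, then both children are live and $|Y^\circ|\le0.5|Y+Y'|+0.2|Y-Y'|$.*

*Proof (of Lemma 7).* We may assume that the first child is live. Then $\bar S\le S\le7.2h$ and $z\le2h$. By (8), $G\le z$ and $|\bar Y|\le4h$, so (7) gives the bound on $t$. Consequently, the term $(td_p/\lambda_p)^2$ in (9) lies in $[0.99,1.01]$.

We claim that
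$$S^\circ\le1.1+8z,\qquad (S^\circ+1.01-2.15)/5\le\varphi(z). \tag{11}$$

**(Case 1)** Both children are live. Then
$$S^\circ\le(S+S')/4+1.01z\le1.1+2.26z,$$
and (11) follows from $\varphi(z)\ge0.55z$.

**(Case 2)** The second child is dead, with $N'=k\ge1$ leaves. By (10) and $Y^2\le7.2h^2$, we have $G\le2(Y^2+Y'^2)/S'\le k/2$. Thus
$$S^\circ\le2.2+5N+k\le1.1+8z.$$
The second expression in (11) is at most $N+(1.06+k)/5\le z-0.5\le\varphi(z)$.

Now (8) and (11) complete (i). For (ii), $S_p\ge S^\circ+0.99$, and Cauchy–Schwarz gives
$$\frac{Y_p^2}{S_p}\le\frac{(Y^\circ)^2}{S^\circ+0.9}+\frac{c_p^2}{0.09}\le\frac{zS^\circ}{S^\circ+0.9}+12c_p^2\le\varphi(z)+12c_p^2 .$$
The other term in $N_p$ is bounded by (11).

For (iii), both children are live and $S,S'\in[0.99,2.2]$. The lower bound comes from (ii) applied to an internal child, and is immediate for a leaf. By (7),
$$|2a-1|\le\frac{1.21}{3.19}+2t\sqrt{G/1.98}\le0.4 .$$
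Finally, $Y^\circ=\frac12(Y+Y')+\frac12(2a-1)(Y-Y')$. ∎

Put $\tilde Y_u=Y_u\mathbf 1_{\mathcal L_u}$, $\tilde N_u=N_u\mathbf 1_{\mathcal C_u}$ and $\Phi(z)=z^2e^{100z}$.

**Lemma 8.** *If $\epsilon$ is a small enough absolute constant, the shifts can be chosen so that every non-root node satisfies*
$$\mathbb E\tilde Y_u=0,\qquad\mathbb E\tilde Y_u^2\le\epsilon^2,\qquad\mathbb E\Phi(\tilde N_u)\le\epsilon^3 .$$

*Proof (of Lemma 8).* All implied constants are absolute. For a node with $k$ leaves, the event that it is dead contributes at most
$$\delta^k\Phi(k)\le(\delta e^{101})^k\le\epsilon^4 \tag{12}$$
to $\mathbb E\Phi(\tilde N_u)$.

**Base case.** A good leaf has $Y_u=N_u=0$, so (12) suffices.

**Inductive step.** Assume the claim for all proper descendants of an internal node $p$. If $\mathcal C_p$ fails, a lowest descendant with $N_u>h$ has $\tilde N_u>h$. Markov's inequality gives
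$$1-\Pr(\mathcal L_p)\le\delta^{n_p}+2^{h+1}\epsilon^3/\Phi(h)\le\delta^{n_p}+\tfrac12e^{-h}\le\tfrac12 . \tag{13}$$

For either child, separating the cases $\tilde N\le0.01$ and $\tilde N>0.01$ shows that
$$\tilde Ne^{100\tilde N}\le3\tilde Y^2+100\,\Phi(\tilde N).$$
Hence $\mathbb E[\tilde Ne^{100\tilde N}]=O(\epsilon^2)$ and $\mathbb Ee^{100\tilde N}=1+O(\epsilon^2)$. Put $z=\tilde N+\tilde N'$, which equals $N+N'$ on $\mathcal C_p$. Expanding $z^2$ and using the independence of the children,
$$\mathbb E\Phi(z)\le2\epsilon^3+O(\epsilon^4),\qquad\mathbb Ee^{100z}=1+O(\epsilon^2). \tag{14}$$

The variables $\tilde Y$ and $\tilde Y'$ are independent and centered, so $\mathbb E(\tilde Y\pm\tilde Y')^2\le2\epsilon^2$. On $\mathcal L_p$, use Lemma 7(iii) when $z\le10^{-5}$. Otherwise Lemma 7(i) gives $(Y^\circ)^2=O(\Phi(z))$. By Minkowski's inequality,
$$\mathbb E\big[(Y^\circ)^2\mathbf 1_{\mathcal L_p}\big]\le(0.7\sqrt2\,\epsilon)^2+O(\epsilon^3)=0.98\epsilon^2+O(\epsilon^3)\le\epsilon^2 .$$

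Neither $Y^\circ$ nor $\mathcal L_p$ depends on $c_p$. Choose $c_p=\mathbb E[Y^\circ\mid\mathcal L_p]$. By (13), $|c_p|\le2\epsilon\le10^{-3}$. The factor multiplying $Y^\circ-c_p$ in (9) is a constant in $(0,1]$, so the first two claims follow.

For the third, we have $\Phi(\varphi(z))\le0.36\,\Phi(z)$. Indeed, $\varphi(z)\le0.6z$ when $z\le1/32$, and $\varphi(z)\le z-1/80$ otherwise. Also, for $r,s\ge0$,
$$\Phi(r+s)\le e^{100s}\big(1.1\,\Phi(r)+11s^2e^{100r}\big).$$
Take $r=\varphi(z)$ and $s=48\epsilon^2$. Lemma 7(ii), (12) and (14) yield
$$\mathbb E\Phi(\tilde N_p)\le1.1\cdot0.36\cdot2\epsilon^3+O(\epsilon^4)\le\epsilon^3 .\qquad∎$$

*Proof (of Theorem 2).* Inequality (13) also holds at the root. Since $K>h$, the event $\mathcal L_{\rm root}$ has probability at least $1-e^{-h}$. On this event, Lemma 7(i) gives $\|v_{\rm root}\|^2\ge Mt^2\ge M/2$. With $R^2=2\nu^2$,
$$\frac{\|v_{\rm root}\|^2}{R^2}\ge\frac{\delta^2}{4\cdot10^6\,h}.$$
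The components (6) have the required properties. ∎

Let $\mathcal R(T)$ be the supremum of $\mathbb E\,\mathcal E(g_T)/\rho^2$ over all data distributions and unbiased components satisfying A1 and A2.

**Corollary 2.** *Among trees with $K$ leaves, and for every integer $H$ with $\lceil\log_2K\rceil\le H\le K-1$,*
$$\max_T\mathcal R(T)=\Theta\Big(\frac1{\log K}\Big),\qquad\min_{T\text{ binary},\ h(T)\le H}\mathcal R(T)=\Theta\Big(\frac1H\Big).$$

*Proof (of Corollary 2).* Theorem 2 gives both lower bounds, using a balanced binary tree for the first. Theorem 1 gives the first upper bound, and also the second when $H\le2\lceil\log_2K\rceil$. For larger $H$, combine all but $\lfloor H/2\rfloor$ components in a balanced tree, add the rest one at a time, and apply Proposition 1. ∎

### 3.4 Compositing Identically Distributed Components

The component laws in Theorem 2 depend on position in the tree. Logarithmic slowness also occurs when all components are independent runs of one procedure.

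**Theorem 3.** *There is an absolute constant $c>0$ with the following property. For every integer $h\ge1$ and $\rho\in(0,1/2]$, there are a data distribution and a single unbiased law satisfying A2 such that i.i.d. components from this law give*
$$\Pr\{\mathcal E(g_T)\ge c\rho^2/h^6\}\ge1-2^{-h}$$
*for every binary tree $T$ of height at most $h$.*

*Proof (of Theorem 3).* Random ranks take over the role of position. Put
$$L=10h,\quad\eta=100h,\quad\Gamma=4L\eta^2,\quad\theta=\frac1{16Lh},\quad\nu^2=\frac{6\Gamma^2L}{\theta}.$$
For orthonormal $e_1,\dots,e_{2L}$ and $0\le r\le L$, let $p_r=\eta\sum_{i>r}e_i$. Draw a *rank* $r\in\{0,\dots,L\}$ with $\Pr\{r\ge i\}=2^{-i}$ for $0\le i\le L$, and let $\bar p=\mathbb Ep_r$. Independently, draw $\zeta$ uniformly from $2^{3h+1}$ further orthonormal vectors and their negatives.

With probability $1/2$ a leaf is *good*, and $v=p_r+\zeta$. Otherwise it is *bad*, and $v=-\bar p+\nu\zeta$. Then $\mathbb Ev=0$ and $\|v\|^2\le2\nu^2$. Define live and dead nodes as before. The rank of a live node is the largest rank among its good leaves.

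We work on the event that:

- the vectors $\zeta$ of different leaves are orthogonal;
- every dead node has at most $L$ leaves;
- the rank of every live node is attained by at most $L$ of its good leaves.

The first condition fails with probability at most $2^{-h}/4$, and the second with probability at most $2^{h+1-L}$. For the third, some leaf has rank $L$ with probability at most $2^{h-L}$. For a given node and $r<L$, the probability that more than $L$ of its good leaves reach rank $r$ and none exceeds it is at most $2^{-L}$. The total failure probability is at most $2^{-h}/4+(2L+3)2^{h-L}\le2^{-h}$.

Each node vector $v$ is an affine combination of its leaves. Let $B$ be the total coefficient of the bad ones. If no good leaf of the node has rank above $r$, write $v=p_r+d+w$, with $d$ in the span of the $e_i$ and $w$ in the span of the $\zeta$'s. Since $p_s-p_r\perp p_r$ for $s\le r$,
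$$\langle p_r,d\rangle=-\gamma_rB,\qquad\gamma_r=\langle p_r,p_r+\bar p\rangle\in[0,\Gamma]. \tag{15}$$
We prove by induction that a live node of rank $r$, whose subtree has height $j$, satisfies
$$\|d\|^2\le j\theta,\qquad\Gamma|B|\le j\theta . \tag{16}$$

First observe that (16) implies
$$1/(4L)\le\|w\|^2\le2 . \tag{17}$$
The upper bound follows from (15) and $\|v\|^2\le\|p_r\|^2+1$, which is the No-Worse property. For the lower bound, let $V$ be the total coefficient of the good leaves of rank below $r$. If $r=0$, then $V=0$. Otherwise the $e_r$ coordinate of $d$ gives $|V|\le\|d\|/\eta+|B|$. So the good leaves of rank $r$ have total coefficient at least $1/2$, and there are at most $L$ of them.

A good leaf satisfies (16). Now let a live node of rank $r$ have children $v=p_r+d+w$ and $v'=p_r+d'+w'$, where the first has rank $r$. Its vector is $v+s(v'-v)$, where
$$s\Delta=\langle d,d-d'\rangle+\kappa,\qquad\Delta=\|v-v'\|^2,\qquad\kappa=\|w\|^2+\gamma_r(B'-B).$$
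The new values are $d''=d+s(d'-d)$ and $B''=B+s(B'-B)$. Using $\|d-d'\|^2\le\Delta$,
$$\|d''\|^2\le\|d\|^2+2s\kappa-s^2\Delta\le\|d\|^2+\kappa^2/\Delta .$$

**(Case 1)** The second child also has rank $r$. By (16) and (17), $s\Delta\ge1/(4L)-4h\theta=0$. By symmetry, $(1-s)\Delta\ge0$. Hence $s\in[0,1]$, and (16) is preserved by convexity.

**(Case 2)** The second child is live and has lower rank. Then $\|d-d'\|\ge\eta/2$ and $|\kappa|\le3$. So $\kappa^2/\Delta\le36/\eta^2\le\theta$, and $|s|\le2\|d\|/\eta+12/\eta^2\le1/\eta$. It follows that $\Gamma|B''-B|\le2h\theta/\eta\le\theta$.

**(Case 3)** The second child is dead. Then $B'=1$, $\Delta\ge\nu^2/L$, $\|d-d'\|\le\Gamma$ and $|\kappa|\le2\Gamma$. So $\kappa^2/\Delta\le\theta$ and $|s|\le3\Gamma L/\nu^2$. It follows that $\Gamma|B''-B|\le6\Gamma^2L/\nu^2=\theta$.

This proves (16). A live root has $\|v\|^2\ge\|p_r\|^2-2\Gamma|B|\ge L\eta^2/2$, and a dead root has $\|v\|^2\ge\|\bar p\|^2\ge L\eta^2$. Since $L\eta^2=\Theta(h^3)$ and $\nu^2=\Theta(h^9)$, the components (6) prove the theorem. ∎

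### 3.5 Compositing with Non-Instantiated Components

One might hope to escape the lower bounds by placing a large trainable network at each node. This does not help as long as the nodes are fitted one at a time.

**Corollary 3.** *Theorems 2 and 3 remain true if each node minimizes the loss over any class of measurable functions of its children's outputs that contains the affine functions.*

*Proof (of Corollary 3).* Fix the components (6). They and $y$ are jointly Gaussian. If the inputs of a node are affine in the components, then the conditional expectation of $y$ given these inputs is affine in them. It is the unique minimizer over all measurable functions, so the node returns its least-squares output. The claim follows by induction on the tree. ∎

## 4 Case Studies

The table applies the results to common constructions with unbiased components. Its entries are proved bounds; no experiments were run.

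| Construction | Height | Worst-case $\mathbb E\,\mathcal E/\rho^2$ |
|---|---|---|
| Untrained average, or one node over all components | $1$ | $O(1/K)$ |
| Chain | $K-1$ | $\Theta(1/K)$ |
| Balanced binary tree, then a chain of $H\ge\log_2K$ components | $\Theta(H)$ | $\Theta(1/H)$ |
| Balanced binary tree | $\lceil\log_2K\rceil$ | $\Theta(1/\log K)$ |
| Balanced binary tree, i.i.d. components | $\lceil\log_2K\rceil$ | $\Omega(1/\log^6K)$ and $O(1/\log K)$ |

The first row follows from the variance of a sum of independent terms. A balanced tree can represent this average, using weights proportional to subtree sizes. Its slow rate is therefore caused entirely by fitting and freezing.

Some accuracy condition such as A2 is necessary in Theorem 1, as the following adaptation of an example in [2] shows. Let $y=e_1,e_2,e_3$ be orthonormal and centered. Draw each component uniformly from
$$3(e_1-e_2),\qquad3(e_2-e_3),\qquad3e_3 .$$
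This law is bounded and unbiased. The fit of $y$ from any two draws lies in the span of the first two vectors, whose squared distance from $y$ is $1/3$. A perfect binary tree therefore has loss at least $1/3$ at every height.

## 5 Related Work

**Composite networks and stacking.** The questions studied here come from Yang and Chen [1]. A single node is a stacked regression [7], [8]. Eaton et al. [6] also model pre-training by independent draws, and relate the disagreement of two single-layer stacks to their learning curve. Our subject is what happens when stacking is repeated.

**Networked information aggregation.** The closest work is the model of Kearns, Roth and Ryu [2], in which least-squares learners pass predictions along a directed acyclic graph. Their upper bound requires a path on which every $M$ consecutive learners see all the features. The optimal rate at depth $D\ge M^2$ is $\Theta(M^2/D)$ [3]; see also [5]. Bateni et al. [4] obtain exact aggregation of $d$ features with two parents per learner, using a designed network of $\Theta(d^2)$ learners that rereads the features.

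Theorem 1 instead covers every tree, reads each component once, and relies on A1 and A2 in place of feature coverage. It gives a guarantee in terms of subtree size, whose relevance was observed experimentally in [2].

The lower bound of [2] for arbitrary graphs uses features that are orthogonal to the label. The path lower bounds in [3], [4] use deterministic features chosen by an adversary. In Theorems 2 and 3, the components are accurate, independent and unbiased, so plain averaging already works well.

**Volume sampling.** That squared-volume weights make least squares unbiased is known from the work of Dereziński, Warmuth and Hsu [10]. Lemma 2 adapts this idea to affine hulls of independent points with different means. The use of stable polynomials for expected determinants follows Marcus, Spielman and Srivastava [14]. The new step is to propagate the reweighting through a tree at a total density of $e^{O(k)}$, and so draw a conclusion about a network that is never reweighted.

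**Recursions on trees.** Kanoria and Montanari [15] prove subexponential error decay on trees whose nodes send messages from a finite alphabet. Our nodes send exact real values. The recursion in Lemma 7, which adds two deviations and then subtracts a bounded amount, resembles the Derrida–Retaux model [16].

## 6 Conclusion

For independently trained components of moderate accuracy, every way of composing removes the variance. The best guarantee valid for all trees is $\Theta(1/\log K)$, and the best guarantee for binary trees of height at most $H$ is $\Theta(1/H)$. The latter is attained by reserving some components and adding them one at a time near the root.

These are worst-case rates for exact fitting. The hard instances depend on the height, and the constants in the lower bounds are very small. It remains open which exponent of $\log K$ between $1$ and $6$ is correct for identically distributed components, and how slowly balanced trees can converge for one fixed law.
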